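# Simultaneous Separation of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that $N\ge2$ pairwise disjoint bounded convex sets in an arbitrary real normed space lie in distinct cells of a partition of the space into $N$ convex polyhedra, provided the distance between any two of them is at least $6\ln N$ times the larger of their diameters. The partition is affine, that is, it is determined by the maximum of $N$ affine functions. The order $\ln N$ is best possible for affine partitions, and arbitrary convex partitions require at least the order $\ln N/\ln\ln N$. For affine partitions, a factor independent of $N$ suffices exactly when the norm is equivalent to an inner product norm. Finally, a convex body in $\mathbb R^n$, $n\ge3$, is an ellipsoid if and only if any three or four of its non-overlapping translates are separated by a convex partition.

*Keywords:* Separation, convex partition, power diagram, Hilbert space, ellipsoid.

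*2020 Mathematics Subject Classification:* 52A21, 46A22, 46C15, 52C22.

## 1. Introduction

A hyperplane separating two convex sets divides the space into two convex parts, one for each set. We study the corresponding property of $N$ sets.

A *convex partition* of a real normed space $X$ is a family of closed convex sets $C_1,\dots,C_N$, called cells, which cover $X$ and have nonempty, pairwise disjoint interiors. Following [2], we call it *affine* if there are continuous affine functions $a_1,\dots,a_N$ such that
$$C_i=\{y\in X: a_i(y)\ge a_j(y)\ \text{for all } j\},\qquad i=1,\dots,N.\tag{1}$$
The partition *separates* sets $K_1,\dots,K_N$ if $K_i\subset C_i$ for all $i$. No spare cells are allowed. Separation by an affine partition is the usual meaning of linear separability for several classes, and for finite sets it can be tested by linear programming [5, 7].

For $N=2$ and $X=\mathbb R^n$, Soltan [18] described all solutions in terms of the polar cone of $K_1-K_2$. He also showed that the points missed by all properly separating hyperplanes form two penumbras, each lying behind one of the sets as seen from the other [18, Theorem 5.5]. This points to the difficulty with more sets. Each pair may admit separating hyperplanes while some point is hidden from every set by another one, and such a point belongs to no cell. Four equal squares placed as a pinwheel around a smaller square hole are an example. We therefore ask how far apart the sets must be for the hyperplanes to be chosen coherently.

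Let $B(x,r)$ be the closed ball with center $x$ and radius $r>0$. Denote by $\alpha_N(X)$ the infimum of all $\lambda\ge1$ such that any family of at most $N$ balls $B(x_i,r_i)$ with
$$\|x_i-x_j\|\ge\lambda(r_i+r_j),\qquad i\ne j,$$
is separated by an affine partition. Define $\gamma_N(X)$ in the same way using all convex partitions, so that $\gamma_N(X)\le\alpha_N(X)$. Let $d(X)\in[1,\infty]$ be the infimum of all $D$ for which $X$ has an inner product norm $|\cdot|$ with $|x|\le\|x\|\le D|x|$. The classical positive result comes from power diagrams (see [4]), which correspond to $a_i(y)=|y|^2-|y-x_i|^2+r_i^2$.

**Proposition 1.1.** *Any finite family of non-overlapping balls in an inner product space is separated by an affine partition. Consequently, $\alpha_N(X)\le d(X)$ for every normed space $X$.* □

This bound deteriorates with the dimension. Mapping $X$ linearly into a Hilbert space can cost a factor of order $\sqrt N$, as it does for the coordinate vectors in the maximum norm. Bourgain's embedding [8] costs only a factor of order $\ln N$, but it is nonlinear and does not produce convex cells.

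Our main result (Section 3) is a separation theorem whose constant depends neither on the norm nor on the dimension. Together with the examples of Section 4, it gives, as $N\to\infty$,
$$\Big(\frac15-o(1)\Big)\ln N\le\sup_X\alpha_N(X)\le6\ln N,\qquad \sup_X\gamma_N(X)\ge\Big(\frac14-o(1)\Big)\frac{\ln N}{\ln\ln N}.\tag{2}$$
It also shows that any $N\ge2$ points in any normed space have a $(1+6\ln N)$-approximate Voronoi diagram with convex cells. By comparison, exact Voronoi cells are always convex only for inner product norms (see [3]).

In Section 5 we prove a converse to Proposition 1.1:
$$\tfrac13\,(d(X)-1)\le\sup_N\alpha_N(X)\le d(X).\tag{3}$$
Section 6 treats touching bodies and arbitrary convex partitions. A. Bezdek [6] showed that circles are the only convex discs in the plane for which all packings by similar copies can be separated by tilings with convex polygons. We show that for $n\ge3$, packings of at most four translates already characterize ellipsoids.

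The proof of the main theorem uses duality to pass to a weighted directed graph. The estimate needed there is a relative of the localization of electrical flows, due to Schild, Rao, and Srivastava [17] and made sharp by Gurel-Gurevich, Nachmias, and Sachdeva [10]. We borrow the use of heat flow and entropy from the latter work. Our weights are not symmetric, and we prove the estimate in full.

## 2. Preliminaries

The zero vector is denoted by $o$, the dual space by $X^*$, and $\mathbb R^n$ with the maximum norm by $\ell_\infty^n$. We put $\delta(K,K')=\inf\{\|x-x'\|:x\in K,\ x'\in K'\}$. Sets are *non-overlapping* if their interiors are disjoint. The following known facts will be used.

**(P1)** $d(X)$ is the supremum of $d(Y)$ over the finite-dimensional subspaces $Y\subset X$, and $d(Y)\le\sqrt{\dim Y}$ (see [12, 13]).

**(P2)** If subsets $A_1,\dots,A_m$ of a finite-dimensional vector space satisfy $\dim\operatorname{span}\bigcup_{j\in J}A_j\ge|J|$ for all $J\subset\{1,\dots,m\}$, then there are linearly independent vectors $f_j\in A_j$, $j=1,\dots,m$ (Rado [16]).

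**(P3)** Write $a\perp b$ if $\|a+tb\|\ge\|a\|$ for all $t\in\mathbb R$. If $\dim X\ge3$ and this relation is symmetric, then the norm comes from an inner product (see [3, 11]).

**(P4)** Let $n\ge3$. Averaging a function on the unit sphere of $\mathbb R^n$ over the subspheres $\{b:a\cdot b=\cos t\}$ multiplies its spherical harmonic of degree $j$ by $P_j(\cos t)$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. Moreover, $P_j(\cos t)=\sum_{l=0}^j\beta_{jl}\cos((j-2l)t)$ with all $\beta_{jl}>0$ (see [9] and [19, Section 4.9]).

Let $E$ be a nonempty set of ordered pairs $(i,j)$ of distinct indices from $\{1,\dots,N\}$. Vectors $c_{ij}$, $(i,j)\in E$, form a *circulation* if $\sum_jc_{ij}=\sum_jc_{ji}$ for every $i$. Equivalently,
$$\sum_{(i,j)\in E}(h_i-h_j)\,c_{ij}=o\qquad\text{for all } h\in\mathbb R^N.$$

**Lemma 2.1.** *Let $D_{ij}$, $(i,j)\in E$, be nonempty compact convex sets in a finite-dimensional space $Y$. Exactly one of the following holds.*

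(1) *There are $g_1,\dots,g_N\in Y^*$ such that $g_i-g_j$ is positive on $D_{ij}$ for all $(i,j)\in E$.*

(2) *There are scalars $w_{ij}\ge0$, not all zero, and vectors $v_{ij}\in D_{ij}$ such that the vectors $w_{ij}v_{ij}$ form a circulation.*

*Proof.* For $(i,j)\in E$ and $v\in D_{ij}$, consider the element of $Y^N$ with $v$ in position $i$, $-v$ in position $j$, and $o$ elsewhere. The convex hull $D$ of these elements is compact. Condition (2) says that $D$ contains the origin, and condition (1) says that some linear functional is positive on $D$. □

**Lemma 2.2.** *Let $K_1,\dots,K_N$ be convex sets with nonempty interiors. Suppose there is a circulation in which each $c_{ij}$, $(i,j)\in E$, is a positive multiple of a vector from $\operatorname{int}K_i-\operatorname{int}K_j$. Then no affine partition separates these sets.*

*Proof.* Assume that the partition (1) separates them, and let $g_i$ be the linear part of $a_i$. For $i\neq j$, the function $a_i-a_j$ is nonnegative on $K_i$, nonpositive on $K_j$, and not identically zero. Hence it is positive on $\operatorname{int}K_i$ and negative on $\operatorname{int}K_j$. So $(g_i-g_j)(c_{ij})>0$ for all $(i,j)\in E$. For a circulation, however, the sum of these numbers is zero. □

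## 3. Separation of distant sets

The following estimate is the core of the paper. Double sums run over all ordered pairs $i\ne j$.

**Lemma 3.1.** *Let $x_1,\dots,x_N$, $N\ge2$, be distinct points of a finite-dimensional normed space $X$, and put $d_{ij}=\|x_i-x_j\|$. Suppose that scalars $w_{ij}\ge0$, not all zero, and vectors $u_{ij}$ with $\|u_{ij}\|\le\varepsilon d_{ij}$ satisfy*
$$\sum_{i,j}w_{ij}(h_i-h_j)=0,\qquad\sum_{i,j}w_{ij}(h_i-h_j)(x_i+u_{ij})=o\tag{4}$$
*for all $h\in\mathbb R^N$. Then $\varepsilon\ge3/(16\ln N)$.*

*Proof.* (i) The first identity in (4) says that $\sum_jw_{ij}=\sum_jw_{ji}$ for each $i$. Hence every connected component of the directed graph $\{(i,j):w_{ij}>0\}$ is strongly connected. Both identities hold on each component separately. Passing to a component with at least one edge, which can only decrease $N$, we may assume that the graph is strongly connected.

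Scale the weights so that $\sum_{i,j}w_{ij}d_{ij}^2=1$, and put
$$\pi_i=\frac12\sum_j(w_{ij}+w_{ji})\,d_{ij}^2 .$$
These numbers are positive and add up to $1$. For $h\in\mathbb R^N$, and for $f$ in either $\mathbb R^N$ or $X^N$, let
$$\langle h,f\rangle=\sum_i\pi_ih_if_i,\qquad V(f)=\sum_{i,j}w_{ij}d_{ij}\|f_i-f_j\|,$$
$$(Lf)_i=\frac1{\pi_i}\sum_jw_{ij}(f_j-f_i),\qquad(L^*f)_i=\frac1{\pi_i}\sum_jw_{ji}(f_j-f_i).$$
Then $V$ is a seminorm which vanishes on constant vectors, and $V(x)=1$ for $x=(x_1,\dots,x_N)$. The first identity in (4) gives $\langle Lh,f\rangle=\langle h,L^*f\rangle$. The second gives $\langle Lh,x\rangle=\sum_{i,j}w_{ij}(h_i-h_j)u_{ij}$, whence
$$\|\langle Lh,x\rangle\|\le\varepsilon V(h).\tag{5}$$

Both $L$ and $L^*$ generate irreducible Markov chains. So $e^{tL}$ and $e^{tL^*}$ have positive entries for $t>0$, and $e^{tL^*}f$ tends to a constant vector as $t\to\infty$.

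(ii) For an index $k$, let $\delta^k\in\mathbb R^N$ have the entry $1/\pi_k$ in position $k$ and zeros elsewhere. Put $p^k(t)=e^{tL}\delta^k$ and $q^k(t)=e^{tL^*}\delta^k$. We claim that
$$\int_0^\infty V(p^k(t))^2\,dt\le\frac83\ln\frac1{\pi_k},\qquad\int_0^\infty V(q^k(t))^2\,dt\le\frac83\ln\frac1{\pi_k}.\tag{6}$$

Write $p=p^k(t)$ and $H(t)=\sum_i\pi_ip_i\ln p_i$. Since $L^*$ annihilates constants, $\sum_i\pi_ip_i=1$. Thus $H(t)\ge0$ by Jensen's inequality, while $H(0)=\ln(1/\pi_k)$. For $t>0$, the first identity in (4), applied to $h_i=p_i\ln p_i-p_i$, yields
$$-H'(t)=\sum_{i,j}w_{ij}(p_i-p_j)\ln p_i=\sum_{i,j}w_{ij}\Big(p_j\ln\frac{p_j}{p_i}-p_j+p_i\Big).$$

For $s>0$ one has $(2s+4)(s\ln s-s+1)\ge3(s-1)^2$. Indeed, the difference of the two sides and its derivative vanish at $s=1$, and its second derivative is $4(\ln s+s^{-1}-1)\ge0$. Taking $s=p_j/p_i$, we obtain
$$-H'(t)\ge\frac34\sum_{i,j}w_{ij}\frac{(p_i-p_j)^2}{p_i+p_j}.$$
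By the choice of $\pi$, we have $\sum_{i,j}w_{ij}d_{ij}^2(p_i+p_j)=2$. The Cauchy–Schwarz inequality now gives
$$V(p)^2\le2\sum_{i,j}w_{ij}\frac{(p_i-p_j)^2}{p_i+p_j}\le-\frac83H'(t).$$
Integration proves the first inequality in (6). The second follows by transposing the weights, which changes neither $\pi$ nor $V$.

(iii) Let $x(t)=e^{tL^*}x$. The $k$th entry of its derivative is
$$x_k'(t)=\langle\delta^k,e^{tL^*}L^*x\rangle=\langle Lp^k(t),x\rangle .$$
By (5), $\|x_k'(t)\|\le\varepsilon V(p^k(t))$. Furthermore, $x'(2t)=e^{tL^*}x'(t)$, that is,
$$x_i'(2t)=\sum_k\pi_k\,q_i^k(t)\,x_k'(t).$$
Therefore $V(x'(2t))\le\varepsilon\sum_k\pi_kV(q^k(t))V(p^k(t))$. Since $V(x(t))\to0$ as $t\to\infty$, the Cauchy–Schwarz inequality and (6) imply
$$1=V(x)\le2\int_0^\infty V(x'(2t))\,dt\le\frac{16}3\,\varepsilon\sum_k\pi_k\ln\frac1{\pi_k}\le\frac{16}3\,\varepsilon\ln N.\qquad\square$$

**Theorem 3.2.** *For any distinct points $x_1,\dots,x_N$, $N\ge2$, of a real normed space $X$, there are continuous affine functions $a_1,\dots,a_N$ on $X$ such that*
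$$a_i(y)>a_j(y)\quad\text{whenever}\quad i\ne j\ \text{ and }\ \|y-x_i\|\le\frac{\|x_i-x_j\|}{6\ln N}.$$

*Proof.* For each pair $i<j$, choose a functional of norm one whose value at $x_i-x_j$ is $d_{ij}=\|x_i-x_j\|$. These functionals define a linear map of norm one from $X$ into some $\ell_\infty^n$ which preserves all the distances $d_{ij}$. Affine functions suitable for the images of the points pull back to suitable functions on $X$. So we may assume that $\dim X<\infty$.

Put $\varepsilon=1/(6\ln N)$, and apply Lemma 2.1 to the sets
$$D_{ij}=B(x_i,\varepsilon d_{ij})\times\{1\}\subset X\times\mathbb R,\qquad i\ne j.$$
The second alternative is exactly (4), and Lemma 3.1 excludes it because $1/6<3/16$. Hence the first alternative holds, and we take $a_i(y)=g_i(y,1)$. □

**Corollary 3.3.** *Let $X$ be a real normed space and $N\ge2$.*

(1) *Pairwise disjoint nonempty bounded convex sets $K_1,\dots,K_N\subset X$ are separated by an affine partition provided*
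$$\delta(K_i,K_j)\ge6\ln N\cdot\max\{\operatorname{diam}K_i,\operatorname{diam}K_j\},\qquad i\ne j.$$

(2) $\alpha_N(X)\le6\ln N$.

(3) *Any distinct points $x_1,\dots,x_N\in X$ are separated by an affine partition such that*
$$\|y-x_j\|\le(1+6\ln N)\min_i\|y-x_i\|\qquad\text{for all } j \text{ and all } y\in C_j.$$

*Proof.* For (1), apply Theorem 3.2 to arbitrary points $x_i\in K_i$. For (2), apply it to the centers of the balls. For (3), let $y\in C_j$ and $i\ne j$. Then $a_i(y)\le a_j(y)$, so $\|x_i-x_j\|<6\ln N\,\|y-x_i\|$, and the triangle inequality completes the argument. □

## 4. Lower bounds

We first show that the order $\ln N$ cannot be improved for affine partitions. The example rests on the familiar logarithmic behavior of electrical flows in a square grid (compare [17]).

**Theorem 4.1.** *If $m\ge3$ is an integer and $N=4m^2$, then $\ell_\infty^{3N}$ contains $N$ points at mutual distances at least $\ln m$ such that, for any $r>5/4$, no affine partition separates the balls of radius $r$ about them. Hence $\alpha_N(\ell_\infty^{3N})\ge\frac25\ln m$.*

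*Proof.* On the square $[-m,m]^2$, define
$$\rho(s,t)=\max\{|s|,|t|\},\qquad\ell=\ln\frac m{\max\{1,\rho\}},\qquad F=s\ell,\qquad G=t\ell.$$
These functions extend to continuous functions on $\mathbb R^2$ with period $2m$ in each variable. Along each line parallel to an axis, $\ell$ is piecewise smooth, with derivative at most $1/\max\{1,\rho\}$ in absolute value. Thus, outside a discrete set on each horizontal or vertical line, as appropriate,
$$|\partial_sF-\ell|\le1,\quad|\partial_sG|\le1,\quad|\partial_tG-\ell|\le1,\quad|\partial_tF|\le1.\tag{7}$$

Consider the graph on $(\mathbb Z/2m\mathbb Z)^2$ with the edges $(p+e_1,p)$ and $(p+e_2,p)$, where $e_1,e_2$ are the coordinate vectors. Call a real function $f$ on its vertices *good* if there is a scalar circulation $c$ such that $|f(i)-f(j)-c_{ij}|\le5/2$ on every edge.

We claim that $F$ is good. To a horizontal or vertical edge with midpoint $z$ assign, respectively,
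$$c=G(z+\tfrac12e_2)-G(z-\tfrac12e_2)\qquad\text{or}\qquad c=G(z-\tfrac12e_1)-G(z+\tfrac12e_1).$$
At each vertex the values of $G$ at the four adjacent face centers cancel, so $c$ is a circulation. The mean of $\ell$ over an axis-parallel unit segment centered at $z$ differs from $\ell(z)$ by at most $1/4$. By (7), on a horizontal edge both $c$ and the increment of $F$ are within $5/4$ of $\ell(z)$. On a vertical edge both have absolute value at most $1$. This proves the claim.

By symmetry $G$ is good, and $\rho$ is good with $c=0$. Use the $3N$ translates of $F$, $G$, and $\rho$ as coordinates of a map $p\mapsto x_p\in\ell_\infty^{3N}$. Their circulations combine into a vector circulation with $\|x_i-x_j-c_{ij}\|\le5/2$ on each edge. By Lemma 2.2, no affine partition separates the balls $B(x_p,r)$ when $r>5/4$.

Finally, let $p\ne q$ and $\sigma=\rho(p-q)\in[1,m]$. The three coordinates centered at $q$ give
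$$\|x_p-x_q\|\ge\max\{\sigma,\ \sigma\ln(m/\sigma)\}.$$
The second term increases on $[1,m/e]$, so it is at least $\ln m$ there. For $\sigma\ge m/e$, the first term is at least $\ln m$. □

Lemma 2.2 does not apply to arbitrary convex partitions. We replace it by a bound on the dimension spanned by the normals. The proof imitates that of Tarsi's lemma on minimal unsatisfiable formulas [1].

**Lemma 4.2.** *Let $C_1,\dots,C_N$ be a convex partition of a finite-dimensional space $X$, and let $A_i$ be the set of linear functionals bounded above on $C_i$. Then $\dim\operatorname{span}(A_1\cup\dots\cup A_N)\le N-1$.*

*Proof.* For a set $I$ of indices, put $W_I=\operatorname{span}\bigcup_{i\in I}A_i$. Let $I$ be maximal under inclusion among the sets with $\dim W_I<|I|$, and let $I=\varnothing$ if there are no such sets. We must show that $I$ contains all indices.

Assume it does not. Every nonempty set $J$ of indices disjoint from $I$ satisfies
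$$\dim W_{I\cup J}\ge|I|+|J|\ge\dim W_I+|J|.$$
By (P2), applied in $X^*/W_I$, there are $f_j\in A_j$, $j\notin I$, which are linearly independent modulo $W_I$. So some $v\in X$ is annihilated by $W_I$ and satisfies $f_j(v)=1$ for all $j\notin I$.

Take an interior point $y$ of a cell whose index is not in $I$. Then $y\notin C_i$ for $i\in I$. Each such $C_i$ is an intersection of halfspaces given by functionals from $A_i$, so $y+tv\notin C_i$ for all $t$. For large $t$, the point $y+tv$ also lies outside every $C_j$ with $j\notin I$. This is impossible, since the cells cover $X$. □

The use of graphs without short cycles in the next proof follows Matoušek [15].

**Theorem 4.3.** *If $k\ge2$ is an integer and $N\ge2(4k)^k$, then some $\ell_\infty^n$ contains $N$ points at mutual distances at least $(k+1)/2$ such that no convex partition separates the unit balls about them. Hence $\gamma_N(\ell_\infty^n)\ge(k+1)/4$.*

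*Proof.* Take an edge-maximal graph on $N$ vertices with all degrees at most $4k$ and no cycle of length at most $k$. By maximality, any two vertices of degree less than $4k$ are at distance at most $k-1$. So there are at most $(4k)^k\le N/2$ such vertices, and the number $m$ of edges is at least $kN$.

Orient the edges arbitrarily. For an edge $\sigma=(i,j)$, let $\varphi_\sigma(p)$ be the minimum of $k$ and the distance from $p$ to $j$ in the graph with $\sigma$ removed. All distances ignore the orientation. Then $\varphi_\sigma(i)-\varphi_\sigma(j)=k$, while $\varphi_\sigma$ changes by at most $1$ along any other edge. For a vertex $q$, let $\psi_q(p)$ be the minimum of $k$ and the distance from $p$ to $q$. Use all these functions as coordinates of points $x_p\in\ell_\infty^{m+N}$.

Let $p\ne q$ be at distance $r\le\infty$ in the graph. The coordinate $\psi_q$ gives $\|x_p-x_q\|\ge\min\{k,r\}$. If $r\le k$, then the coordinate of any edge on a shortest path gives $\|x_p-x_q\|\ge k-r+1$. In all cases $\|x_p-x_q\|\ge(k+1)/2$.

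Assume that a convex partition separates the balls $B(x_p,1)$. For each edge $\sigma=(i,j)$, there is a functional $f_\sigma$ of norm one with $\inf_{C_i}f_\sigma\ge\sup_{C_j}f_\sigma$. In particular, $f_\sigma(x_i-x_j)\ge2$.

Let $M_{\sigma\tau}$ be the coefficient of $f_\sigma$ at the coordinate $\varphi_\tau$. The absolute values of all coefficients of $f_\sigma$ add up to $1$. Hence $2\le kM_{\sigma\sigma}+1$, and all eigenvalues of the $m\times m$ matrix $M$ have modulus at most $1$. Consequently,
$$\operatorname{rank}M\ge\operatorname{trace}M\ge m/k\ge N.$$
By Lemma 4.2, however, the functionals $f_\sigma$ span a space of dimension at most $N-1$. □

Taking the largest admissible $m$ and $k$ in Theorems 4.1 and 4.3, we obtain the lower bounds in (2).

**Remark 4.4.** Suppose a convex partition satisfies the inequality of Corollary 3.3(3) with a factor $\mu$ in place of $1+6\ln N$. If the mutual distances of the points are at least $\Delta$, then $C_i\supset B(x_i,\Delta/(\mu+1))$. Thus the examples above bound this factor as well, by the order $\ln N$ for affine partitions and $\ln N/\ln\ln N$ for all convex partitions. We do not know whether the factor $\ln\ln N$ can be removed, here or in (2).

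## 5. A characterization of Hilbert spaces

In this section we prove (3). The lower bound needs only equal balls, so for $\lambda\ge1$ we consider the following property of $X$.

$(S_\lambda)$ Every finite family of unit balls whose centers are at mutual distances at least $2\lambda$ is separated by an affine partition.

For $\mu\ge1$, call a map $g$ from a subset of $X$ to $X^*$ *$\mu$-admissible* if
$$(g(x)-g(y))(x-y)\ge\mu^{-1}\|g(x)-g(y)\|\,\|x-y\|$$
for all $x,y$ in its domain. In Hilbert spaces these are the $\delta$-monotone maps studied by Kovalev [14], with $\delta=1/\mu$.

**Lemma 5.1.** *Let $3\le\dim X<\infty$, let $X$ have the property $(S_\lambda)$, and let $\mu>\lambda$. Then every finite set $S\subset X$ carries an injective $\mu$-admissible map.*

*Proof.* Let $S=\{x_1,\dots,x_N\}$, $N\ge2$. Apply Lemma 2.1 to the balls
$$D_{ij}=B(x_i-x_j,\ \|x_i-x_j\|/\mu),\qquad i<j.$$
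The first alternative gives the required map. Assume that the second holds. After discarding the pairs of weight zero, we have a circulation on a nonempty set $E$ in which each $c_{ij}$ is a positive multiple of a vector from $D_{ij}$. We will subdivide its edges to contradict $(S_\lambda)$.

For $(i,j)\in E$, write $c=c_{ij}$. Let $U_{ij}$ be the set of vectors $u\ne o$ such that $\operatorname{int}B(u,\|u\|/\lambda)$ contains a positive multiple of $c$. This set is open, is invariant under positive scaling, and contains $x_i-x_j$. We join $x_j$ to $x_i$ by a polygonal path with the vertices
$$x_j,\quad p=x_j+sc,\quad q,\quad q'=q+sc,\quad p'=x_i-sc,\quad x_i,$$
where $s>0$ and $q-p,\ p'-q'\in U_{ij}$. We also require that the segments $[p,q]$ and $[q',p']$ of all the paths be pairwise disjoint and miss $S$.

The paths are constructed one at a time. Let $T$ be the union of $S$ and the segments already chosen. The points of $S$ are isolated in $T$. So for small $s$ we have $p,p'\notin T$, and $q-p,\ p'-q'\in U_{ij}$ for all $q$ in a small ball about $(x_i+x_j)/2$. The points $q$ for which $[p,q]$ or $[q',p']$ meets $T$ lie in finitely many planes of dimension at most two, and can be avoided. A norming functional of $x_i-x_j$ is positive at $c$, because $\mu>1$. If $s$ and the ball are small, this functional increases strictly along the path, so the two new segments are also disjoint from each other.

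Dilate the whole figure by a factor $R\to\infty$. Divide each of the dilated segments $[p,q]$ and $[q',p']$ into equal pieces whose length is at least $2\lambda$ and tends to $2\lambda$. Let $Z$ consist of $RS$ and the endpoints of all pieces. For large $R$, the mutual distances in $Z$ are at least $2\lambda$.

Let $z'$ and $z$ be consecutive points of $Z$, in this order, on the path from $Rx_j$ to $Rx_i$. Either $z-z'=Rsc_{ij}$, or $z-z'$ tends to a vector of length $2\lambda$ in $U_{ij}$ which depends only on the segment. In both cases, for large $R$, a positive multiple of $c_{ij}$ lies in
$$\operatorname{int}B(z-z',2)=\operatorname{int}B(z,1)-\operatorname{int}B(z',1).$$
Assigning $c_{ij}$ to each such pair $(z,z')$ gives a circulation on $Z$. By Lemma 2.2, this contradicts $(S_\lambda)$. □

**Lemma 5.2.** *Let $2\le\dim X<\infty$, and suppose every finite subset of $X$ carries an injective $\mu$-admissible map. Then there is a nonzero linear $\mu$-admissible map $A:X\to X^*$.*

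*Proof.* Let $v\ne o$ and $\|u\|\le\|v\|/(4\mu)$. For $\xi\in X^*$, the triangle inequality shows that
$$\xi(v+u)\ge\frac{\|\xi\|\,\|v+u\|}{\mu}\quad\text{implies}\quad\xi(v)\ge\frac{\|\xi\|\,\|v\|}{2\mu}.\tag{8}$$
Let $g$ be $\mu$-admissible on a set containing $x,y,z$. Applying (8) with $v=(x-y)/2$ to $g(z)-g(y)$ and to $g(x)-g(z)$, and adding the results, we get
$$\|g(z)-g(y)\|\le2\mu\|g(x)-g(y)\|\quad\text{if}\quad\Big\|z-\frac{x+y}2\Big\|\le\frac{\|x-y\|}{8\mu}.\tag{9}$$

(i) We construct a nonconstant $\mu$-admissible map on all of $X$. Fix $b\ne o$. For each finite set $S$ containing $o$ and $b$, choose a $\mu$-admissible map $g_S$ with $g_S(o)=0$ and $\|g_S(b)\|=1$. Let $Z$ be the set of points $z$ such that the values $g_S(z)$ are bounded over all $S$ containing a suitable finite set $S_z\ni z$.

Clearly $o,b\in Z$. Fix an auxiliary Euclidean norm $|\cdot|$. By (9), there is $\theta\in(0,1)$ such that, whenever $x,y\in Z$, the set $Z$ contains the closed Euclidean ball of radius $\theta|x-y|/2$ about $(x+y)/2$. In particular, $Z$ contains some closed Euclidean ball.

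If $Z$ contains such a ball of radius $r$, then its chords of length $2\theta r$ show that $Z$ contains the concentric ball of radius $(\sqrt{1-\theta^2}+\theta^2)\,r$. This factor exceeds $1$, so $Z=X$. By Tychonoff's theorem, a subnet of $(g_S)$ converges pointwise to a $\mu$-admissible map $g:X\to X^*$ with $g(b)\ne g(o)$.

(ii) By (9), $g$ is locally bounded. By (8), for each $v\ne o$ the function $x\mapsto g(x)(v)$ is nondecreasing in all directions close to $v$. In suitable linear coordinates it is therefore monotone in each variable, and so it is Lebesgue measurable.

The map $g$ is not constant on any set of full measure. Indeed, every point is the midpoint of two points of such a set, so (9) would make $g$ constant everywhere. Hence the convolution $\tilde g$ of $g$ with a suitable nonnegative smooth function of compact support is nonconstant.

For each $v$, the set $\{\xi\in X^*:\xi(v)\ge\mu^{-1}\|\xi\|\|v\|\}$ is a closed convex cone. It follows that $\tilde g$ is $\mu$-admissible, and so is its derivative at any point. Let $A$ be a nonzero derivative. □

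**Theorem 5.3.** *If a real normed space $X$ has the property $(S_\lambda)$, then $d(X)\le3\lambda+1$. Consequently,*
$$\tfrac13\,(d(X)-1)\le\sup_N\alpha_N(X)\le d(X),$$
*and a Banach space $X$ is isomorphic to a Hilbert space if and only if the sequence $\alpha_N(X)$ is bounded.*

*Proof.* The property $(S_\lambda)$ passes to subspaces by restricting the affine functions. By (P1), we may assume that $3\le\dim X<\infty$. Fix $\mu>\lambda$. Lemmas 5.1 and 5.2 provide a linear map $A\ne0$ such that
$$Q(v):=(Av)(v)\ge\mu^{-1}\|Av\|\,\|v\|\qquad\text{for all } v\in X.$$

Let $m=Q(v)\ge0$ and $M=Q(w)>0$ be the minimum and maximum of the quadratic form $Q$ on the unit sphere. Changing the sign of $w$ if necessary, assume that $(Av)(w)+(Aw)(v)\le0$. For $0<t<1$ and $u=v+tw$, we have
$$Q(u)\le m+t^2M,\qquad\|u\|\ge1-t,\qquad\|Au\|\ge t\|Aw\|-\|Av\|\ge tM-\mu m.$$
Therefore
$$(1-t)(tM-\mu m)\le\mu(m+t^2M).$$
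Small values of $t$ show that $m>0$. So $\sqrt Q$ is an inner product norm, and $d(X)\le D:=\sqrt{M/m}$.

If $D>1$, the choice $t=1/D$ gives $(1-1/D)(D-\mu)\le2\mu$. Thus $D\le3\mu+1$ in all cases. Letting $\mu\to\lambda$ proves the first assertion. The others follow from it and Proposition 1.1. □

**Remark 5.4.** Theorem 5.3 concerns affine partitions. We do not know whether boundedness of $\gamma_N(X)$ also forces $d(X)<\infty$.

## 6. A characterization of ellipsoids

Two touching bodies typically have only one separating hyperplane. This allows us to treat arbitrary convex partitions, and no symmetry of the body is required.

**Theorem 6.1.** *For a convex body $K\subset\mathbb R^n$, $n\ge3$, the following conditions are equivalent.*

(1) *$K$ is an ellipsoid.*

(2) *Every finite family of non-overlapping positive homothets of $K$ is separated by an affine partition.*

(3) *Every family of three or four non-overlapping translates of $K$ is separated by a convex partition.*

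*Proof.* Condition (1) implies (2) by Proposition 1.1, and (2) clearly implies (3).

Assume (3). Let $h$ be the support function of $K$, and equip $\mathbb R^n$ with the norm whose unit ball is $K-K$. The translates $K+x$ and $K+y$ are non-overlapping exactly when $\|x-y\|\ge1$.

If the norm is differentiable at a unit vector $a$, denote its derivative there by $f_a$. This is the only functional $f$ with $h(f)+h(-f)\le f(a)=1$. Hence
$$\{y:f_a(y-x)=h(f_a)\}$$
is the only hyperplane separating $K+x$ and $K+x+a$ (compare [18, Theorem 4.2]). It must also separate their cells in any convex partition which separates a family containing them.

(i) We claim that no two such unit vectors $a,b$ satisfy $f_a(b)>0>f_b(a)$. Assume the contrary, and put $f=f_a$ and $g=f_b$. Then $\|a+b\|\ge f(a+b)>1$ and $\|b-a\|\ge g(b-a)>1$. So $K$, $K+a$, $K+a+b$, and $K+b$ are non-overlapping. Their cells lie, respectively, in the halfspaces
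$$f\le h(f),\qquad g\le h(g)+g(a),\qquad f\ge h(f)+f(b),\qquad g\ge h(g).$$
Since $f(a)g(b)-f(b)g(a)>0$, the functionals $f$ and $g$ are linearly independent. Hence some point $y$ satisfies
$$h(f)<f(y)<h(f)+f(b),\qquad h(g)+g(a)<g(y)<h(g).$$
This point lies in no cell, which proves the claim.

(ii) Suppose that $a\perp b$ while $b\not\perp a$. Changing the sign of $a$ if necessary, we have $\|b+\tau a\|<\|b\|$ for some $\tau>0$. For small $\varepsilon>0$, the vectors $a'=a+\varepsilon b$ and $b'=b+\varepsilon a$ satisfy
$$\|b'+\tau a'\|<\|b'\|,\qquad\|a'-\varepsilon b'\|<\|a'\|.$$
The second inequality holds because $a'-\varepsilon b'=(1-\varepsilon^2)a$ and $\|a'\|\ge\|a\|$.

Both inequalities persist when $a'$ and $b'$ are moved to nearby points where the norm is differentiable. After normalization, they give $f_{a'}(b')>0>f_{b'}(a')$, contrary to (i). So the relation $\perp$ is symmetric. By (P3), we may assume that $K-K$ is the Euclidean unit ball. Then $k=h-\frac12$ is an odd continuous function on the unit sphere.

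(iii) Let $a,b,c$ be unit vectors with $a+b+c=o$, and put
$$l_1(y)=a\cdot y-h(a),\quad l_2(y)=b\cdot(y-a)-h(b),\quad l_3(y)=c\cdot(y-a-b)-h(c).$$
The translates $K$, $K+a$, and $K+a+b$ touch pairwise. On their cells we have, respectively,
$$l_1\le0\le l_3,\qquad l_2\le0\le l_1,\qquad l_3\le0\le l_2.$$
The sum $l_1+l_2+l_3$ equals the constant $\sigma=\frac32-h(a)-h(b)-h(c)$. There is a point at which all three functions equal $\sigma/3$, and it can lie in a cell only if $\sigma=0$. Thus
$$k(a)+k(b)+k(c)=0.$$

Fix $a$ and average this identity over all $b$ with $a\cdot b=-\frac12$. By (P4), the harmonic of $k$ of degree $j$ vanishes whenever the number
$$1+2P_j(-\tfrac12)=\sum_{l=0}^j\beta_{jl}\Big(1+2\cos\frac{2\pi(j-2l)}3\Big)$$
is nonzero. All terms of this sum are nonnegative, and for odd $j\ge3$ the term with $j-2l=3$ is positive. Since $k$ is odd, it is the restriction of a linear function. Hence $K$ is a ball in the chosen Euclidean structure. □
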